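# Gradient Descent on a Residual Network Can Take Exponential Time at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for wide networks with smooth activation give a training time of order $n/\lambda_0$, where $n$ is the number of samples and $\lambda_0$ is the least eigenvalue of a Gram matrix. Li, Luo and Yip obtained such a bound for the Deep Residual Network (ResNet). We show that no choice of width turns it into a polynomial in the sample size, the depth and the inverse separation of the inputs. For the sine activation, which meets their hypotheses, and for depth $n^2$, we construct $n$ inputs at mutual distance $n^{-O(1)}$ with labels $\pm1$ on which continuous time gradient descent needs time at least $n^n$, whatever the width. The gradients are exact, all layers are trained, and nothing is assumed about the trajectory. A fully-connected network with the same activation is known to fit such data in polynomial time.

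## 1 Introduction

Gradient Descent (**GD**) drives the training loss of a sufficiently wide neural network to zero [3, 8, 12]. For the ReLU activation, the required width and time are polynomial in the sample size, the depth and the inverse distance between the inputs [3]. For smooth activations, both are instead expressed through the least eigenvalue of a limiting Gram matrix [8, 11].

Li, Luo and Yip [13] treat the Deep Residual Network (**ResNet**) [10] of width $m$ and depth $L$, with residual branches scaled by $c_{\mathrm{res}}/L$. Using the neural tangent hierarchy, they state that a width of about $(n/\lambda_0)^3L^2$ gives accuracy $\varepsilon$ in time $O((n/\lambda_0)\ln(1/\varepsilon))$. They read this as evidence that skip connections make ResNet easier to train than a fully-connected network.

In this paper we ask how far that training time can be improved. The eigenvalue $\lambda_0$ can be exponentially small on well separated inputs [19], but this does not answer the question. The kernel description is known to last only for a time polynomial in $m$. A network of moderate width could leave the kernel regime, learn better features, and finish in polynomial time.

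We construct data on which this never happens. Take the sine activation, depth $L=n^2$, and $n$ equally spaced inputs on a circle of radius $n^{-C}$, with alternating labels. Then for each width $m\ge1$, with probability at least $0.99$, the empirical risk satisfies

$$R_S(\theta_t)\ge \frac12-n^{-n}\qquad\text{for all } t\le n^n .$$

The zero function has risk $1/2$. Three features of the result deserve mention.

- One data set works for all widths (Theorem 4.1). This includes the range between polynomial and exponential width, where the network can represent the labels but the usual kernel theory does not apply.
- At polynomial width, an exponential lower bound also holds for softplus, sigmoid, tanh and every activation allowed in [13] (Theorem 4.2).
- A wide fully-connected sine network of depth $O(\ln n)$ fits the same data in time $O(n\ln(1/\varepsilon))$. On these data the comparison suggested in [13] is reversed, by an exponential factor.

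Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the method, and Section 6 lists open questions. The longer proofs are in the Appendix.

## 2 Related Works

The Neural Tangent Kernel (**NTK**) was introduced by Jacot et al. [12]. Convergence for ResNet was proved in [3, 8], and for a related architecture with small labels the width has since been made linear in $n$ [17]. For fully-connected networks with a centered activation, logarithmic depth makes the Gram matrix well conditioned [2, 19].

The closest negative result is due to Panigrahi et al. [19]. For two-layer tanh networks on data of fixed dimension, they bound the least eigenvalue $\lambda$ by $\exp(-n^{\Omega(1)})$. Their description of the resulting slow training requires $m\gtrsim\lambda^{-4}$. General linearization bounds [4, 6] reach times polynomial in $m$. Luo et al. [16] show that deep networks learn high frequencies slowly, under the assumption that the trajectory is bounded. Establishing such a bound, uniformly in the width and for an exponential time, is our main task. Slow learning beyond the kernel regime has also been proved for shallow networks, for high frequencies [25] and for the population risk in high dimension [18, 24].

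Other exponential lower bounds allow errors in the gradient [1, 21], concern linear networks of width one [22], or rest on inapproximability and so leave very wide networks open [20]. We know of no earlier exponential lower bound for the training loss of exact GD that holds at all widths on polynomially separated data.

Several of our tools have precedents. Lemma 5.1 adapts the time-weighted energy estimate for convex gradient flows [5]; see [9] for related bounds on path length. Power series for compositional kernels appear in [7, 14]. Perturbing products of Jacobians around initialization follows [3], and the use of sup-norm bounds on backpropagated vectors follows [11, 15]. We gain a factor $m^{-1/2}$ from the Gaussian output layer in the same way as [13].

## 3 Preliminaries

### 3.1 Notations

For complex vectors, $u\cdot v=\sum_i u_iv_i$ is taken without conjugation. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The coefficient of $w^j$ in a power series $g$ is $[w^j]g$. The constants $c,C>0$ may change between occurrences. They may depend on the activation, on $c_{\mathrm{res}}$ and on a failure probability $p\in(0,1)$, but never on $n,m,L$ or the data.

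### 3.2 Problem Setup

We use the network of [8, 13]. Let $L\ge2$, $0<c_{\mathrm{res}}<1$, $\tau=c_{\mathrm{res}}/L$ and $c_\sigma=(\mathbb E_{u\sim\mathcal N(0,1)}\sigma(u)^2)^{-1}$. With $x^{[0]}=x$ and $h^{[l]}=W^{[l]}x^{[l-1]}$, set

$$x^{[1]}=\sqrt{\frac{c_\sigma}{m}}\,\sigma(h^{[1]}),\qquad x^{[l]}=x^{[l-1]}+\frac{\tau}{\sqrt m}\,\sigma(h^{[l]})\quad(2\le l\le L),\qquad f_\theta(x)=a\cdot x^{[L]} .$$

The parameters $\theta=(W^{[1]},\dots,W^{[L]},a)$ start from independent $\mathcal N(0,1)$ entries. Let $f\in\mathbb R^n$ be the vector of outputs on the training inputs and $y\in\{\pm1\}^n$ the vector of labels. Continuous time GD is

$$\dot\theta_t=-\nabla R_S(\theta_t),\qquad R_S(\theta)=\frac1{2n}\|f-y\|^2 .$$

Its path length $\ell(t)=\int_0^t\|\dot\theta\|$ is at most $\sqrt{tR_S(\theta_0)}$, so the solution exists for all time. In terms of the correlation $\chi(\theta)=\frac1n f\cdot y$,

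$$R_S=\frac12-\chi+\frac{\|f\|^2}{2n}\ge\frac12-\chi. \tag{3.1}$$

### 3.3 Neural Tangent Kernel

Let $D^{[l]}=\operatorname{diag}\sigma'(h^{[l]})$, and let $E^{[l]}=I+\tau D^{[l]}W^{[l]}/\sqrt m$ be the skip-connection matrices. Put $E^{[k:l]}=E^{[l]}\cdots E^{[k]}$, with empty products equal to $I$, and $b^{[l]}=(E^{[l+1:L]})^\top a$. With $\tau_1=\sqrt{c_\sigma}$ and $\tau_l=\tau$ for $l\ge2$,

$$\nabla_af_\theta=x^{[L]},\qquad \nabla_{W^{[l]}}f_\theta=\frac{\tau_l}{\sqrt m}\,D^{[l]}b^{[l]}\,(x^{[l-1]})^\top. \tag{3.2}$$

The NTK $\mathcal K(\theta)$ is the Gram matrix of the gradients at the training inputs. It dominates the Gram matrix $\mathcal G(\theta)$ of the vectors $x^{[L]}$.

## 4 Main Results

### 4.1 Activation function and input samples

**Assumption 4.1.** The activation $\sigma$ extends holomorphically to the strip $|\operatorname{Im}z|<1$, and $\sigma'$ is bounded there.

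In [13], all derivatives of $\sigma$ are bounded by $1$ on the real line. Taylor's formula then gives $|\sigma'(z)|\le e^{|\operatorname{Im}z|}$, so Assumption 4.1 holds. The sine satisfies the hypothesis of [13]. Softplus, sigmoid and tanh satisfy Assumption 4.1.

**Definition 4.1.** For even $n\ge2$ and $0<\delta\le1/2$, let

$$x(\zeta)=\big(\sqrt{1-\delta^2},\ \delta\cos\zeta,\ \delta\sin\zeta\big),\qquad \phi_\alpha=\frac{2\pi\alpha}{n}.$$

The training set consists of the inputs $x(\phi_\alpha)$ and the labels $y_\alpha=(-1)^\alpha$, for $1\le\alpha\le n$.

We use these data throughout. The inputs are pairwise non-parallel unit vectors, as [13] requires, and their mutual distances are at least $4\delta/n$. We write $f_\theta(\zeta)$, $x^{[l]}(\zeta)$ and so on for the quantities at the input $x(\zeta)$, also when $\zeta$ is complex.

### 4.2 Gram Matrices

Let $\sigma=\sin$. For a standard Gaussian vector $w$ and complex vectors $z,z'$, the identity $\mathbb Ee^{iw\cdot z}=e^{-z\cdot z/2}$ gives

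$$\mathbb E\sin(w\cdot z)\sin(w\cdot z')=\Psi(z\cdot z,\,z'\cdot z',\,z\cdot z'),\qquad \Psi(A,A',Z)=e^{-(A+A')/2}\sinh Z. \tag{4.1}$$

Hence the limiting Gram matrix of layer $l$ in [13] has entries $K_l(\rho(\phi_\alpha-\phi_\beta))$, where $\rho(\zeta)=1-\delta^2+\delta^2\cos\zeta$ and

$$K_0(\rho)=\rho,\qquad K_1(\rho)=\frac{\sinh\rho}{\sinh1},\qquad K_l=K_{l-1}+\tau^2e^{-K_{l-1}(1)}\sinh K_{l-1}. \tag{4.2}$$

Each $K_l$ has nonnegative Taylor coefficients. Expanding in powers of $\delta^2\cos\phi$, we see that the Fourier coefficients $\kappa_{l,j}$ of $K_l(\rho(\phi))$ satisfy

$$\kappa_{l,j}=\kappa_{l,-j}\ge(\delta^2/2)^j\,[w^j]K_l(1-\delta^2+w)\qquad(j\ge0). \tag{4.3}$$

The Gram matrix is circulant, and its eigenvalue at frequency $j$ is $n\sum_{k\equiv j\,(\mathrm{mod}\,n)}\kappa_{l,k}$. Since the sine is odd, the number $\lambda_0$ of [13] is the least eigenvalue for $l=1$. Thus $n/\lambda_0\le Cn^{n/2}\delta^{-n}$.

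### 4.3 Lower Bounds for Gradient Descent

Put $P=L$ if $L\ge n^2$, and $P=n^n$ otherwise. In both cases $P\ge\max\{4,n,L\}$.

**Theorem 4.1 (every width).** Let $\sigma=\sin$ and $0<\gamma<1/2$. There is $C_0=C_0(\gamma,p,c_{\mathrm{res}})$ such that, if $\delta\le P^{-C_0}$, then for each $m\ge1$, with probability at least $1-p$,

$$R_S(\theta_t)\ge\frac12-\delta^{\gamma n}\qquad\text{for all }t\le\delta^{-\gamma n}.$$

The choice $\gamma=1/4$, $C_0\ge2$, $L=n^2$ and $\delta=n^{-2C_0}$ gives the statement in the Introduction. More generally, $\delta=n^{-kC_0}$ serves for all depths $n^2\le L\le n^k$. For $L<n^2$, the choice $\delta=n^{-C_0n}$ gives the time $\exp\big(c\ln^2(1/\delta)/\ln\ln(1/\delta)\big)$, which is still superpolynomial in $n$, $L$ and $1/\delta$.

Theorem 4.1 combines two results whose ranges of width overlap.

**Theorem 4.2 (moderate width).** Under Assumption 4.1 there is $C$ with the following property. Let $T\ge2$ and $\Lambda=\ln(1+T)$, and suppose that

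$$C\delta\sqrt m\,(\Lambda+\ln L)\Big(1+\frac{C\sqrt\Lambda}{L^{3/2}}\Big)^{L}\le e^{-2\Lambda/n}. \tag{4.4}$$

Then $R_S(\theta_T)\ge\frac12-\frac1T$ with probability at least $1-p$.

Take $\Lambda=n$ and $m\le n^k$, and let $L$ be fixed or lie between $n$ and $e^n$. Then (4.4) holds with $\delta=n^{-O(1)}$, and the training time is at least $e^n-1$.

**Theorem 4.3 (large width).** Let $\sigma=\sin$, $\delta\le1/n$ and $Q=P\ln(1/\delta)$. There are constants $C_1,C_2$ such that, if $m\ge Q^{C_2}$ and $T=\delta^{-n/2}Q^{-C_1}\ge2$, then with probability at least $1-p$,

$$\ell(T)\le Q^{C_1},\qquad R_S(\theta_T)\ge\frac12-\frac1T .$$

For $L=n^2$ and $\delta=1/n$, a network of polynomial width therefore travels only a polynomial distance during an exponential time. The proof also shows that $\mathcal G$ is positive definite, so the output layer alone could represent the labels.

We close the section by comparing with the known upper bounds. Under the hypothesis of Theorem 4.1 we have $n/\lambda_0\le C\delta^{-n(1+1/C_0)}$. So the time $n/\lambda_0$ of [13] cannot be replaced by $(n/\lambda_0)^{\gamma'}$ for any $\gamma'<1/2$, however the width is chosen.

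Now remove the skip connections and scale every layer like the first. The limiting Gram matrix is then obtained by iterating $K_1$. By [2, Section 3.1], its off-diagonal entries are at most $1/(2n)$ after $O(\ln(n/\delta))$ layers, so its least eigenvalue is at least $1/2$. The standard theory [11, 12] then trains a sufficiently wide network in time $O(n\ln(1/\varepsilon))$. The corresponding statement for discrete GD is proved in [2].

## 5 Technique Overview

The alternating labels are almost orthogonal to every function that is bounded on a complex neighbourhood of the circle. By (3.1), it suffices to show that the network remains such a function. The difficulty is that GD does not stand still. It removes the random initial output, one frequency after another, on about $n/2$ different time scales, and this moves the weights.

### 5.1 Length of the Trajectory

The bound $\ell(t)\le\sqrt{tR_S(\theta_0)}$ is useless at exponential times. We replace it with a logarithmic one. Let

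$$I(t)=\int_0^t\frac1n\,f\cdot(f-y)\,dt' .$$

**Lemma 5.1.** If $t\le T$ and $|\chi|\le1/(1+T)$ on $[0,t]$, then

$$\ell(t)^2\le\ln(1+T)\Big(R_S(\theta_0)+2+\tfrac12I(t)\Big).$$

*Proof.* Let $\mathcal E=R_S-\frac12+\frac1{1+T}$. By (3.1), $0\le\mathcal E\le\frac12\dot I+\frac{3}{2(1+T)}$ on $[0,t]$. Since $\dot{\mathcal E}=-\|\dot\theta\|^2$, integration by parts gives

$$\int_0^t(1+t')\|\dot\theta\|^2\,dt'\le\mathcal E(0)+\int_0^t\mathcal E\,dt'\le R_S(\theta_0)+2+\tfrac12I(t).$$

Apply the Cauchy–Schwarz inequality with the weight $1+t'$. ∎

The output is linear in $a$, so $\frac{d}{dt}\|a\|^2=-2\dot I$ and

$$I(t)\le\tfrac12\|a_0\|^2. \tag{5.1}$$

This gives $\ell\lesssim\sqrt{m\ln T}$, which is enough for Theorem 4.2. For large widths we need a bound on $I$ that does not grow with $m$.

### 5.2 Rescaling the Gram Matrix

In this subsection and the next, $\sigma=\sin$ and $\delta\le1/n$. Define $v$, $\rho_*$, $s>0$ and $k_l$ by

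$$v=\ln\frac{2eL}{c_{\mathrm{res}}^2},\qquad K_1(\rho_*)=v,\qquad \rho(2is)=\rho_*,\qquad k_l=K_l(\rho_*).$$

**Proposition 5.1.** We have $e^{-s}\le\delta$ and $k_0\le k_1$. Moreover,

$$\tau^2e^{k_l}\le\frac{2e}{L-l+1}\quad(1\le l\le L),\qquad\qquad \kappa_{L,j}\,e^{2sj}\ge P^{-C}\quad(0\le j\le n/2). \tag{5.2}$$

On real inputs the residual layers change the kernel by only $O(1/L)$. On the lines $\mathcal C=\{|\operatorname{Im}\zeta|=s\}$, the recursion (4.2) stops just short of blowing up. The kernel is still only of size $O(\ln L)$ there. Yet for $L\ge n^2$ its Fourier coefficients follow the geometric sequence $e^{-2sj}$ up to polynomial factors. The first layer alone would lose a factorial. This is where depth is used.

Let $\mathbf S$ be the real symmetric circulant $n\times n$ matrix that multiplies frequency $j$ by $e^{s|j|}$, for $|j|\le n/2$. Let $g$ be entire and $2\pi$-periodic, with values in a finite-dimensional complex space with a seminorm $|\cdot|$. Shifting the contour bounds its $k$-th Fourier coefficient by $e^{-s|k|}\sup_{\mathcal C}|g|$. On the samples $g(\phi_\alpha)$, the matrix $\mathbf S$ multiplies this mode by at most $e^{s\min(|k|,n/2)}$. Summing over $k$ gives

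$$|(\mathbf Sg)_\alpha|\le3n\sup_{\mathcal C}|g|. \tag{5.3}$$

Estimates of polynomial accuracy on $\mathcal C$ therefore control even the exponentially small eigenvalues, with small relative error.

### 5.3 Least Eigenvalue at Finite Width

Define the rescaled output $F(\theta)=\mathbf Sf$ and the rescaled kernel $\mathbf M(\theta)=DF\,DF^\top=\mathbf S\mathcal K\mathbf S$, where $DF$ is the Jacobian in $\theta$.

**Proposition 5.2.** There are $C,C'$ such that, for $m\ge P^{C'}$, the following holds with probability at least $1-1/m$. There is a seminorm $\|\cdot\|_*$ on parameter space, depending on $\theta_0$, such that every $\theta$ in

$$\mathcal U=\{\theta:\ \|\theta-\theta_0\|\le m^{1/16},\ \ \|\theta-\theta_0\|_*\le m^{-1/4}\}$$

satisfies

- (a) $P^{-C}I\preceq\mathbf S\mathcal G(\theta)\mathbf S\preceq\mathbf M(\theta)\preceq P^CI$;
- (b) $\|\mathbf M(\theta)-\mathbf M(\theta_0)\|\le m^{-1/3}$;
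- (c) $\|DF(\theta)^\top u\|_*\le m^{-1/3}\|DF(\theta)^\top u\|$ for all $u\in\mathbb R^n$.

The seminorm measures the largest first-order change of a single preactivation. A Euclidean ball would not suffice, because the sine grows exponentially off the real axis and one neuron could dominate. Part (c) says that GD spreads its motion over the neurons.

### 5.4 Sketch of Proof

For Theorem 4.3 we replace $\|a\|^2$ in (5.1) by $F^\top\mathbf M(\theta_0)^{-1}F$. Its derivative is $-2\dot I$ up to a small error, and its initial value is at most $P^C$ at every width. Appendix D gives the full proofs of Theorems 4.2 and 4.3. They imply the main theorem as follows.

*Proof of Theorem 4.1.* The risk is nonincreasing, so it suffices to bound it at one time $T\ge\delta^{-\gamma n}$. Write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly over $n$, $L$ and $\delta\le P^{-C_0}$. Then $Q=\delta^{-o(1)}$.

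If $m\ge Q^{C_2}$, apply Theorem 4.3. Its horizon $\delta^{-n/2+o(1)}$ exceeds $\delta^{-\gamma n}$ for large $C_0$.

If $m<Q^{C_2}$, take $T=\delta^{-\gamma n}$ in Theorem 4.2. Then $\Lambda\le n\ln(1/\delta)$. Also $n/L\le\ln P$ in both cases of the definition of $P$. Therefore

$$\Big(1+\frac{C\sqrt\Lambda}{L^{3/2}}\Big)^L\le\exp\Big(C\sqrt{\ln P\,\ln(1/\delta)}\Big)=\delta^{-o(1)} .$$

The left side of (4.4) is at most $\delta^{1-o(1)}$, and the right side is at least $\delta^{2\gamma}/2$. So (4.4) holds for large $C_0$. ∎

## 6 Discussion

For the ResNet of [13], a small least eigenvalue can force exponentially slow training, and no choice of width removes the obstruction. Several questions remain open.

- The bound for all widths is proved for the sine, and for depths up to $\delta^{-1/C_0}$. For softplus and sigmoid we cover only the widths allowed by (4.4).
- At bounded depth, our bound for all widths is quasi-polynomial. We expect an exponential bound there too.
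- Our labels are chosen adversarially. Random labels also excite the low frequencies, and the proof does not apply to them.
- We treat continuous time GD, as [13] does. Large steps and stochastic gradients are not covered.

## A Least Eigenvalue of Gram Matrices

This appendix proves Proposition 5.1.

### A.1 Upper bounds

Since $v>2$, we have $3/2\le\rho_*\le v$ and $e^{\rho_*}\le Cv$. In particular $k_0\le k_1$. Also $\delta^2e^{2s}/2\ge\delta^2(\cosh2s-1)=\rho_*-1\ge1/2$, so $e^{-s}\le\delta$.

Each residual layer increases $K_l(1)$ by at most $\tau^2/2$, so $1\le K_l(1)\le1+1/(2L)$. Put $\mu=\tau^2/e$ and $\mu_-=\mu(1-1/L)$. Then (4.2) reads

$$K_l=K_{l-1}+\mu_l\sinh K_{l-1},\qquad \mu_-\le\mu_l\le\mu .$$

It follows that $e^{-k_l}\ge e^{-k_{l-1}}-\mu/2$ for $l\ge2$. Since $e^{-k_1}=e^{-v}=L\mu/2$, we get $e^{-k_l}\ge(L-l+1)\mu/2$. This is the first bound in (5.2).

### A.2 Coefficients of the residual layers

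Write $K_L=G\circ K_1$, where $G(z)=\sum_M\beta_Mz^M$ is the composition of the maps $z\mapsto z+\mu_l\sinh z$. All $\beta_M$ are nonnegative, and $\beta_1\ge1$.

**Lemma A.1.** If $L\ge n^2$, then $\beta_Mv^M\ge L^{-C}$ for every odd $M\le n+1$.

*Proof.* Let $\mathcal D=\sinh z\,\frac d{dz}$. If $g$ has nonnegative coefficients, then $g(z+\mu_l\sinh z)$ dominates $(1+\mu_-\mathcal D)g$ coefficient by coefficient. Hence $G$ dominates $(1+\mu_-\mathcal D)^{L-1}z$, and

$$\beta_M\ge\binom{L-1}{N}\mu_-^N\,[z^M]\,\mathcal D^Nz .$$

We choose $N=\lceil M/v\rceil$, so that $1\le N\le n\le\sqrt L$. We have $\mathcal Dz=\sinh z$ and

$$\mathcal D(\sinh^a\cosh^b)=a\sinh^a\cosh^{b+1}+b\sinh^{a+2}\cosh^{b-1}.$$

Thus $\mathcal D^Nz$ is a combination of the functions $\sinh^az\cosh^bz$ with $a$ odd and $a+b=N$. The weights are nonnegative and sum to $(N-1)!$.

Each such function equals $2^{-N}\sum_{k=0}^Nc_ke^{(N-2k)z}$, with $c_0=1$, $c_{N-k}=-c_k$ and $|c_k|\le\binom Nk$. As $M$ is odd, its coefficient of $z^M$ is at least

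$$2^{1-N}\frac{N^M}{M!}\Big(1-\sum_{1\le k<N/2}\binom Nke^{-2kM/N}\Big)\ge2^{-N}\frac{N^M}{M!}.$$

Indeed, the sum is empty for $N=1$. For $N\ge2$ we have $2M/N\ge v$, so the sum is at most $(1+e^{-v})^N-1\le1/2$.

Finally, $(N-1)v<M\le Nv$ gives $(Nv)^M/M!\ge M^M/M!\ge e^{(N-1)v}/(3\sqrt M)$. Using $L\mu/2=e^{-v}$, we obtain

$$\beta_Mv^M\ge\frac1N\Big(1-\frac NL\Big)^N\Big(1-\frac1L\Big)^Ne^{-Nv}\,\frac{e^{(N-1)v}}{3\sqrt M}\ge\frac{ce^{-v}}{N\sqrt M}\ge L^{-C}.\qquad∎$$

### A.3 Fourier coefficients

Put $\rho_0=1-\delta^2$ and $r=\rho_*-\rho_0=\delta^2\cosh2s\ge1/2$. The numbers

$$\pi_d=\frac{r^d}{d!}\,\frac{K_1^{(d)}(\rho_0)}{v},\qquad d\ge0,$$

sum to $1$. Let $X_M$ be a sum of $M$ independent variables with this law. Since $\delta^2e^{2s}/2=r/(1+e^{-4s})$ and $ne^{-4s}\le1$, inequality (4.3) gives, for $0\le j\le n/2$,

$$\kappa_{L,j}e^{2sj}\ge c\,r^j[w^j]K_L(\rho_0+w)=c\sum_M\beta_Mv^M\,\mathbb P(X_M=j). \tag{A.1}$$

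The term $M=1$ is at least $c2^{-j}/j!$. This settles the case $L<n^2$ and the case $j=0$.

Now let $L\ge n^2$ and $j\ge1$. All the derivatives $K_1^{(d)}(\rho_0)$ lie between two positive absolute constants, and $K_1(\rho_0)\le1$. Therefore

$$\frac cv\le\pi_0\le\frac12,\qquad\sum_{d\ge k}\pi_d\le Ce^r\pi_k\le Cv\,\pi_k .$$

Each step is positive with probability at least $1/2$, so $\mathbb P(X_n\ge j)\ge1/2$. Decomposing at the first step that reaches or passes $j$,

$$\frac12\le\sum_{M=1}^n\sum_{i<j}\mathbb P(X_{M-1}=i)\sum_{d\ge j-i}\pi_d\le Cv\sum_{M=1}^n\mathbb P(X_M=j).$$

Also $\mathbb P(X_{M+1}=j)\ge\pi_0\mathbb P(X_M=j)$. Hence the sum of $\mathbb P(X_M=j)$ over odd $M\le n+1$ is at least $c/v^2$. Lemma A.1 and (A.1) give the second bound in (5.2). ∎

## B Estimates at Random Initialization

In Appendices B and C, $\eta>0$ is a small absolute constant. The letter $\Gamma$ stands for $m^{A\eta}$, where the absolute constant $A$ may change between occurrences. Only finitely many values of $A$ occur, and we fix $\eta$ so that $\Gamma\le m^{1/100}$ for all of them. We then take $C'$ in Proposition 5.2 so large that every factor $P^C$ below is at most $m^{\eta/2}$.

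An event is *likely* if it fails with probability at most $m^{-5}$, conditionally where indicated. We use at most $m^4$ such events. The lemmas hold on their intersection, which has probability at least $1-1/m$.

Fix $q=12/\eta$. By Markov's inequality, if $\|X\|_{L^q}\le P^CB$, then $|X|\le m^\eta B$ is likely. For sums of independent variables we combine this with the Marcinkiewicz–Zygmund inequality

$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L^q}\le C\Big(\sum_i\|X_i\|_{L^q}^2\Big)^{1/2}. \tag{B.1}$$

All quantities in this appendix are evaluated at $\theta_0$ and at points of the grid $\mathcal Z=\{2\pi k/m\pm is:1\le k\le m\}\subset\mathcal C$. Note that $x^{[l]}(\bar\zeta)=\overline{x^{[l]}(\zeta)}$. The standard bounds $\|W^{[1]}\|_{\mathrm F}\le3\sqrt m$ and $\|W^{[l]}\|\le3\sqrt m$ are likely. Put

$$H^{[l]}=\operatorname{diag}\cosh(\operatorname{Im}h^{[l]}).$$

Its diagonal entries dominate $1$, $|\sin h_i^{[l]}|$ and $|\cos h_i^{[l]}|$.

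### B.1 Outputs of the layers

**Lemma B.1.** For $1\le l\le L$ and $\zeta,\zeta'\in\mathcal Z$,

$$\big|x^{[l]}(\zeta)\cdot x^{[l]}(\zeta')-K_l(\rho(\zeta-\zeta'))\big|\le m^{2\eta-1/2}.$$

Moreover $\|x^{[l]}\|^2\le C\ln L$, $\|H^{[l]}\|\le m^\eta$ and $\|H^{[l]}\|_{\mathrm F}^2\le L^Cm$.

*Proof.* Let $d_l$ be the largest of these errors in layer $l$, so $d_0=0$. Condition on the layers before $l$ and suppose that $d_{l-1}\le1$. Put $z=x^{[l-1]}(\zeta)$ and $z'=x^{[l-1]}(\zeta')$. Since $|\rho(\zeta-\zeta')|\le\rho_*$,

$$|z\cdot z|,\ |z'\cdot z'|\le3,\qquad |z\cdot z'|,\ \|z\|^2\le k_{l-1}+1\le C\ln L .$$

For each row $w_i$ of $W^{[l]}$ it follows that

$$\|\cosh(\operatorname{Im}w_i\cdot z)\|_{L^{4q}}\le L^C. \tag{B.2}$$

With (B.1), this makes the bounds on $H^{[l]}$ likely. By (4.1) it also makes $d_1\le m^{\eta-1/2}$ likely.

For $l\ge2$, write $z_+=z+\tau m^{-1/2}\sin(W^{[l]}z)$. The sine is odd, so for arbitrary complex vectors $z,z'$,

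$$\mathbb E\,z_+\cdot z_+'=z\cdot z'+\tau^2\Psi(z\cdot z,\,z'\cdot z',\,z\cdot z'). \tag{B.3}$$

On the convex set $|A|,|A'|\le3$, $|Z|\le k_{l-1}+1$, the first and second derivatives of $\tau^2\Psi$ are at most $C/(L-l+2)$, by (5.2). We write $\epsilon_l$ for any quantity of this form. Note that $\prod_l(1+\epsilon_l)\le L^C$.

With $h_i=w_i\cdot z$ and $h_i'=w_i\cdot z'$,

$$z_+\cdot z_+'-z\cdot z'=\sum_i\Big[\frac{\tau}{\sqrt m}(z_i\sin h_i'+z_i'\sin h_i)+\frac{\tau^2}m\sin h_i\sin h_i'\Big]. \tag{B.4}$$

By (B.1) and (B.2), this sum is likely to be within $m^{\eta-1/2}$ of its mean. Hence $d_l\le(1+\epsilon_l)d_{l-1}+m^{\eta-1/2}$. Iterating gives $d_l\le L^Cm^{\eta-1/2}\le m^{2\eta-1/2}\le1$, which closes the induction. ∎

### B.2 Products of skip-connection matrices

On $\mathcal C$ the matrices $D^{[l]}$ are large, so we cannot simply multiply the norms of the $E^{[l]}$. We use the matrix Chernoff inequality [23, Theorem 1.1] in the following form. Let $X_i$ be independent Hermitian matrices of size $d$, with $0\preceq X_i\preceq B^2I$ and $\|\sum_i\mathbb EX_i\|\le\nu$. Then

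$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge(1+u)\nu\Big)\le d\,e^{-u^2\nu/(3B^2)}\qquad(0\le u\le1). \tag{B.5}$$

**Lemma B.2.** For $1\le k\le l\le L$ and $\zeta\in\mathcal Z$, the matrix $J_l=E^{[k+1:l]}H^{[k]}$ satisfies $\|J_l\|\le m^{4\eta}$ and $\|J_l\|_{\mathrm F}^2\le L^Cm$. In particular $\|E^{[k+1:l]}\|\le m^{4\eta}$.

*Proof.* Fix $k$ and $\zeta$. Let $B_l$ be the largest Euclidean norm of a row of $J_l$, and put

$$\varphi_l=\frac{\|J_l\|_{\mathrm F}}{\sqrt m},\qquad Y_l=\max\Big\{\|J_l^\top x^{[l]}\|,\ \|J_l^\top\overline{x^{[l]}}\|\Big\}.$$

Lemma B.1 gives $\varphi_k\le L^C$, $B_k=\|J_k\|\le m^\eta$ and $Y_k\le m^{2\eta}$. For $l>k$, condition on the layers before $l$ as in that lemma, and put $z=x^{[l-1]}$. The derivative of $z_+$ in a direction $t$ is $E^{[l]}t$.

*Rows.* Row $i$ of $J_l$ is row $i$ of $J_{l-1}$ plus $\tau m^{-1/2}\cos(h_i)\,w_i^\top J_{l-1}$. The rows are therefore independent, and by (B.2) it is likely that

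$$B_l\le\bar B_l:=B_{l-1}+m^\eta\varphi_{l-1}. \tag{B.6}$$

*The directions $z$ and $\bar z$.* Differentiate (B.3) in $z$ along $t$, and then take $z'\in\{z,\bar z\}$. This gives

$$\mathbb E\,(E^{[l]}t)\cdot z_+'=t\cdot z'+\tau^2\big(2\Psi_A\;t\cdot z+\Psi_Z\;t\cdot z'\big).$$

Apply (B.1) to the derivative of (B.4). The deviation from this mean is likely to be at most $m^{\eta-1/2}\|t\|$. Letting $t$ run over the columns of $J_{l-1}$, we obtain

$$Y_l\le(1+\epsilon_l)Y_{l-1}+m^\eta\varphi_{l-1}. \tag{B.7}$$

*Norms.* Differentiate (B.3) in $z$ along $t$ and in $z'$ along $\bar t$, at $z'=\bar z$. This gives

$$\mathbb E\|E^{[l]}t\|^2\le(1+\epsilon_l)\|t\|^2+C\big(|t\cdot z|^2+|t\cdot\bar z|^2\big).$$

Consequently

$$\|\mathbb EJ_l^*J_l\|\le(1+\epsilon_l)\|J_{l-1}\|^2+CY_{l-1}^2,\qquad \mathbb E\|J_l\|_{\mathrm F}^2\le(1+\epsilon_l)\|J_{l-1}\|_{\mathrm F}^2+CY_{l-1}^2 .$$

The matrix $J_l^*J_l$ is a sum of independent positive semidefinite matrices, one for each row. Replace by zero every row longer than $\bar B_l$. This decreases the expectation and changes nothing on the event (B.6). Apply (B.5) with $u=1/L$ to the truncated sum and to its trace, taking for $\nu$ the corresponding bound above plus $m^\eta\bar B_l^2$. For both $\mathcal N=\|\cdot\|^2$ and $\mathcal N=\|\cdot\|_{\mathrm F}^2$, it is then likely that

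$$\mathcal N(J_l)\le\Big(1+\frac1L\Big)\Big[(1+\epsilon_l)\,\mathcal N(J_{l-1})+CY_{l-1}^2+m^\eta\bar B_l^2\Big]. \tag{B.8}$$

Suppose that $\varphi_j\le m^\eta$ for $k\le j<l$. Then (B.6) and (B.7) give $\bar B_j,Y_j\le m^{3\eta}$ for $j\le l$. Iterating (B.8) gives $\mathcal N(J_l)\le L^C(\mathcal N(J_k)+m^{7\eta})$. Thus $\varphi_l\le L^C\le m^\eta$, which closes the induction, and $\|J_l\|^2\le m^{8\eta}$. ∎

### B.3 Gradients

Let $\partial_\Delta$ be the derivative at $\theta_0$ in a parameter direction $\Delta$, extended linearly to complex $\Delta$. Then

$$\sqrt m\,\partial_\Delta x^{[l]}=\sum_{k\le l}\tau_kE^{[k+1:l]}D^{[k]}\Delta W^{[k]}x^{[k-1]},\qquad \partial_\Delta h^{[l]}=\Delta W^{[l]}x^{[l-1]}+W^{[l]}\partial_\Delta x^{[l-1]} .$$

Lemmas B.1 and B.2 give

$$\sqrt m\,\|\partial_\Delta x^{[l]}\|+\|\partial_\Delta h^{[l]}\|\le\Gamma\|\Delta\|. \tag{B.9}$$

We define the seminorm of Proposition 5.2 by

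$$\|\Delta\|_*=\max_{l\le L,\ \zeta\in\mathcal Z}\|\partial_\Delta h^{[l]}(\zeta)\|_\infty .$$

By (B.9), $\|\Delta\|_*\le\Gamma\|\Delta\|$.

**Lemma B.3.** For $\zeta\in\mathcal Z$ and all $l$,

$$\|b^{[l]}\|_\infty\le\Gamma,\qquad\|\nabla f_{\theta_0}(\zeta)\|\le L^C,\qquad\|\nabla f_{\theta_0}(\zeta)\|_*\le\Gamma m^{-1/2}.$$

*Proof.* Condition on all weight matrices, so that only the Gaussian vector $a$ is random. Each entry of $b^{[l]}$ is a linear form in $a$ of norm at most $m^{4\eta}$. This makes the first bound likely.

Let $J=E^{[l+1:L]}H^{[l]}$. By Gaussian concentration, it is likely that

$$\|D^{[l]}b^{[l]}\|\le\|J^\top a\|\le\|J\|_{\mathrm F}+m^\eta\|J\|\le L^C\sqrt m .$$

The second bound now follows from (3.2).

For the third, fix $i$, $l$ and $\zeta'\in\mathcal Z$, and let $\Delta'=\nabla h_i^{[l]}(\zeta')$. This vector has no component along $a$, does not depend on $a$, and has norm at most $\Gamma$ by (B.9). The derivative of $h_i^{[l]}(\zeta')$ in the direction $\nabla f_{\theta_0}(\zeta)$ equals

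$$\Delta'\cdot\nabla f_{\theta_0}(\zeta)=a\cdot\partial_{\Delta'}x^{[L]}(\zeta).$$

By (B.9), this is a linear form in $a$ of norm at most $\Gamma m^{-1/2}$, which makes the third bound likely. ∎

## C Estimates on the Kernel

We work on the event of Appendix B. The remaining arguments are deterministic.

**Lemma C.1.** Let $\theta=\theta_0+\Delta$ be real, with $\|\Delta\|\le2m^{1/16}$ and $\|\Delta\|_*\le2m^{-1/4}$. Then for $\zeta\in\mathcal Z$,

$$\|\nabla f_\theta(\zeta)-\nabla f_{\theta_0}(\zeta)\|\le\Gamma m^{-7/16}.$$

*Proof.* Quantities without the subscript $\theta$ are taken at $\theta_0$.

*Forward pass.* Put $\xi_l=\sqrt m(x_\theta^{[l]}-x^{[l]})$ and $g_l=h_\theta^{[l]}-h^{[l]}$, so $\xi_0=0$. Their linear parts $\tilde\xi_l=\sqrt m\,\partial_\Delta x^{[l]}$ and $\tilde g_l=\partial_\Delta h^{[l]}$ have norm at most $\Gamma m^{1/16}$, and $\|\tilde g_l\|_\infty\le2m^{-1/4}$. The definition of the network gives

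$$\xi_l-\tilde\xi_l=\sum_{k\le l}\tau_kE^{[k+1:l]}e_k,\qquad g_l-\tilde g_l=\frac{W^{[l]}(\xi_{l-1}-\tilde\xi_{l-1})+\Delta W^{[l]}\xi_{l-1}}{\sqrt m},$$

where

$$e_l=\frac{D^{[l]}\Delta W^{[l]}\xi_{l-1}}{\sqrt m}+\sin(h^{[l]}+g_l)-\sin h^{[l]}-D^{[l]}g_l .$$

We claim that $\|e_l\|\le m^{-1/6}$ for all $l$. Suppose this holds in the layers before $l$. Then $\|\xi_{l-1}\|\le\Gamma m^{1/16}$ and $\|g_l-\tilde g_l\|\le\Gamma m^{-1/6}$. In particular $\|g_l\|_\infty\le\Gamma m^{-1/6}\le1$. Taylor's formula and the bound on $H^{[l]}$ now give

$$\|e_l\|\le\Gamma\big(m^{-3/8}+\|\tilde g_l\|_\infty\|\tilde g_l\|+\|g_l-\tilde g_l\|^2\big)\le\Gamma m^{-3/16}\le m^{-1/6}.$$

This proves the claim. Hence, for all $l$,

$$\|\xi_l\|,\ \|g_l\|\le\Gamma m^{1/16},\qquad\|g_l\|_\infty\le\Gamma m^{-1/6}. \tag{C.1}$$

*Backward pass.* By (C.1) and $\|b^{[l]}\|_\infty\le\Gamma$,

$$\|E_\theta^{[l]}-E^{[l]}\|\le\Gamma m^{-1/6},\qquad\|(D_\theta^{[l]}-D^{[l]})b^{[l]}\|+\|(E_\theta^{[l]}-E^{[l]})^\top b^{[l]}\|\le\Gamma m^{1/16}.$$

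The differences $\psi_l=b_\theta^{[l]}-b^{[l]}$ satisfy

$$\psi_l=(E^{[l+1:L]})^\top\Delta a+\sum_{k>l}(E^{[l+1:k-1]})^\top(E_\theta^{[k]}-E^{[k]})^\top(b^{[k]}+\psi_k).$$

Thus $\max_l\|\psi_l\|\le\Gamma m^{1/16}+\Gamma m^{-1/6}\max_l\|\psi_l\|$, and the last term can be absorbed. It follows that $\|D_\theta^{[l]}b_\theta^{[l]}-D^{[l]}b^{[l]}\|\le\Gamma m^{1/16}$. Inserting this and (C.1) in (3.2) proves the lemma. ∎

*Proof of Proposition 5.2.* Let $\theta\in\mathcal U$ and $\zeta\in\mathcal C$. Modulo $2\pi$, write $\zeta=\hat\zeta+\phi$ with $\hat\zeta\in\mathcal Z$, $\phi$ real and $|\phi|\le\pi/m$. Then $x(\zeta)=Ox(\hat\zeta)$, where $O$ is a real rotation through the angle $\phi$. Let $\mathcal R$ be the orthogonal map of parameter space that replaces $W^{[1]}$ by $W^{[1]}O$. We have

$$\nabla f_\theta(\zeta)=\mathcal R^\top\nabla f_{\mathcal R\theta}(\hat\zeta),\qquad\|\mathcal R-I\|\le\frac\pi m,\qquad\|\mathcal R\theta-\theta\|\le\frac C{\sqrt m}.$$

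So Lemma C.1 applies to $\mathcal R\theta$, and

$$\|\nabla f_\theta(\zeta)-\nabla f_{\theta_0}(\hat\zeta)\|\le\Gamma m^{-7/16}. \tag{C.2}$$

With Lemma B.3, this gives three bounds on all of $\mathcal C$:

$$\|\nabla f_\theta\|\le L^C,\qquad\|\nabla f_\theta-\nabla f_{\theta_0}\|\le\Gamma m^{-7/16},\qquad\|\nabla f_\theta\|_*\le\Gamma m^{-7/16}.$$

By (5.3), they imply

$$\|DF(\theta)\|\le P^C,\qquad\|DF(\theta)-DF(\theta_0)\|\le\Gamma m^{-7/16},\qquad\|DF(\theta)^\top u\|_*\le\Gamma m^{-7/16}\|u\|. \tag{C.3}$$

This proves (b) and the upper bound in (a).

For the lower bound, note that $K_L'(\rho_*)\le L^C$ by (4.2) and (5.2). So $K_L(\rho(\cdot))$ is $L^C$-Lipschitz on the strip $|\operatorname{Im}\zeta|\le2s$. Since $x^{[L]}=\nabla_af$, Lemma B.1 and (C.2) give

$$\big|x_\theta^{[L]}(\zeta)\cdot x_\theta^{[L]}(\zeta')-K_L(\rho(\zeta-\zeta'))\big|\le\Gamma m^{-7/16}\qquad(\zeta,\zeta'\in\mathcal C).$$

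Let $\mathbf K$ be the limiting Gram matrix of layer $L$. Applying (5.3) in each variable yields $\|\mathbf S(\mathcal G(\theta)-\mathbf K)\mathbf S\|\le\Gamma m^{-7/16}$. Proposition 5.1 gives $\mathbf{SKS}\succeq P^{-C}I$, and (a) follows. Finally, (a) gives $\|u\|\le P^C\|DF(\theta)^\top u\|$, so (C.3) implies (c). ∎

## D Proof of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Put $\omega_l=\|W^{[l]}\|/\sqrt m$. With probability at least $1-p$, the initialization satisfies

$$\|a_0\|^2\le Cm,\qquad\omega_1+\frac1L\sum_l\omega_l\le C,\qquad\max_l\omega_l\le C\sqrt{\ln L},\qquad R_S(\theta_0)\le C .$$

The first three bounds follow from Markov's inequality and Gaussian concentration. The second of them implies $\|x^{[L]}\|\le C$ on the training inputs. The last bound then follows from Markov's inequality in $a_0$.

Suppose that $t\le T$ and $|\chi|\le e^{-\Lambda}$ on $[0,t]$. By Lemma 5.1 and (5.1),

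$$\|\theta_t-\theta_0\|^2\le Cm\Lambda. \tag{D.1}$$

We show that (D.1) implies $|\chi(\theta_t)|\le\frac12e^{-\Lambda}$. As (D.1) holds at $t=0$, continuity then gives $|\chi|\le e^{-\Lambda}$ on $[0,T]$, and (3.1) proves the theorem.

Under (D.1), the quantity $\|a\|/\sqrt m$ and all $\omega_l$ are at most $\Omega=C\sqrt{\Lambda+\ln L}$. By the Cauchy–Schwarz inequality, $\frac1L\sum_l\omega_l\le C+C\sqrt{\Lambda/L}$. The inequality of arithmetic and geometric means gives

$$\Pi:=\prod_{l\ge2}(1+C\tau\omega_l)\le C\Big(1+\frac{C\sqrt\Lambda}{L^{3/2}}\Big)^L .$$

Let $x,\xi\in\mathbb R^3$. As long as the preactivations used stay in the strip of Assumption 4.1, induction on $l$ gives

$$\|x^{[l]}(x+i\xi)-x^{[l]}(x)\|\le C\Omega\Pi\|\xi\|,\qquad\|h^{[l]}(x+i\xi)-h^{[l]}(x)\|\le C\sqrt m\,\Omega^2\Pi\|\xi\| .$$

Put $B=C\sqrt m\,\Omega^2\Pi$, with a large enough $C$. For $\|\xi\|\le1/B$, the same induction keeps every preactivation within distance $1/2$ of the real axis. So the network is holomorphic in a neighbourhood of this tube, and $|\operatorname{Im}f_\theta|\le C\|a\|\Omega\Pi/B\le1$ on the tube.

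The imaginary part of $x(\phi+is')$ has norm $\delta|\sinh s'|$. Choose $s'>0$ with $\sinh s'=1/(\delta B)$, and write $f_\theta(\phi)=\sum_kc_ke^{ik\phi}$. The function $\operatorname{Im}f_\theta(\phi+is')$ has Fourier coefficients $ic_k\sinh(ks')$. Hence, for $k\ne0$,

$$|c_k|\le\frac1{\sinh(|k|s')}\le(\delta B)^{|k|}.$$

With a large enough constant in (4.4), we have $8\delta B\le e^{-2\Lambda/n}$. The alternating labels select the odd multiples of $n/2$, so

$$|\chi|=\Big|\sum_{j\text{ odd}}c_{jn/2}\Big|\le4(\delta B)^{n/2}\le\tfrac12e^{-\Lambda}.\qquad∎$$

*Proof of Theorem 4.3.* Below, $C$ does not depend on $C_1$ or $C_2$. Given the weight matrices, $\mathbb E\|F(\theta_0)\|^2=\operatorname{tr}\mathbf S\mathcal G(\theta_0)\mathbf S$. So for large $C_2$, with probability at least $1-p$, Proposition 5.2 holds and $\|F(\theta_0)\|\le P^C$. Since $\mathbf S\succeq I$, we also have $R_S(\theta_0)\le P^C$. The labels satisfy $\mathbf Sy=e^{sn/2}y$, so for every $\theta$,

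$$|\chi|=\frac1n|F\cdot\mathbf S^{-1}y|\le\delta^{n/2}\|F\|. \tag{D.2}$$

Consider the three conditions

$$\ell(t)\le m^{1/16},\qquad\|\theta_t-\theta_0\|_*\le m^{-1/4},\qquad|\chi(\theta_t)|\le\frac1{1+T}. \tag{D.3}$$

For large $C_1$ they hold strictly at $t=0$. Suppose they hold on $[0,t]$, with $t\le T$. We show that they hold strictly at $t$.

The trajectory lies in $\mathcal U$ on $[0,t]$. With $u=\frac1n\mathbf S^{-1}(f-y)$,

$$\dot\theta=-DF^\top u,\qquad\dot F=-\mathbf Mu,\qquad F\cdot u=\dot I .$$

Proposition 5.2(c) gives $\|\theta_t-\theta_0\|_*\le m^{-1/3}\ell(t)<m^{-1/4}$. Part (a) gives $\|u\|\le P^C\|\dot\theta\|$ and $\|F\|\le P^C(1+\ell)$.

Let $\mathbf M_0=\mathbf M(\theta_0)$ and $\Phi=F^\top\mathbf M_0^{-1}F\ge0$. By parts (a) and (b),

$$\dot\Phi=-2\dot I-2F^\top\mathbf M_0^{-1}(\mathbf M-\mathbf M_0)u\le-2\dot I+P^Cm^{-1/3}(1+\ell)\,\dot\ell .$$

Integrating, and using $\ell\le m^{1/16}$, we get

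$$2I(t)\le\Phi(0)+P^Cm^{-1/3+1/8}\le P^C .$$

Since $\ln(1+T)\le n\ln(1/\delta)\le Q$, Lemma 5.1 gives $\ell(t)\le Q^C$, and then $\|F(\theta_t)\|\le Q^C$.

Choose $C_1\ge C+2$, and then $C_2>16C_1$. We obtain $\ell(t)\le Q^{C_1}<m^{1/16}$. By (D.2),

$$|\chi(\theta_t)|\le\delta^{n/2}Q^C\le\frac1{TQ^2}<\frac1{1+T}.$$

All three conditions in (D.3) are strict at $t$, so by continuity they hold on $[0,T]$. Hence $\ell(T)\le Q^{C_1}$, and (3.1) gives $R_S(\theta_T)\ge\frac12-\frac1T$. ∎
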